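\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\Nor}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\vol}{vol}

\title{Limited-Memory Curvature Regeneration: A Randomized Polynomial-Time Method for Smooth Monotone Games in Almost Minimal Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce LM-CR (Limited-Memory Curvature Regeneration), a randomized method that computes Nash equilibria from game gradients alone. It applies to every strongly monotone game whose game gradient and Jacobian are Lipschitz, with any number of players and with no zero-sum or potential structure. Let $d$ be the total dimension, and let $b\ge\log_2 d$ bound the number of requested bits and the logarithms of the problem constants. Gradient evaluations must be repeatable and accurate to $O(b)$ bits. For every fixed $\delta>0$, LM-CR finds the equilibrium with high probability in time polynomial in $db$, with an exponent independent of $\delta$, and it keeps only $d^{\delta}\,\mathrm{polylog}(db)$ vectors. Its running time is thus polylogarithmic in the condition number, as for the ellipsoid method, while its memory exceeds the size of the answer only by the factor $d^{\delta}\,\mathrm{polylog}(db)$. The stored history encodes points at which a full-rank preconditioner can be measured again whenever it is needed.
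\end{abstract}

\section{Introduction}

Many learning problems involve several agents with coupled objectives. Second-order information can greatly speed up the search for an equilibrium, but a matrix with one row and one column per parameter is often too large to store. It is therefore natural to ask how much of the benefit survives when only a short list of vectors may be kept.

Formally, player $i$ chooses a block $w_i$ of $w\in\R^d$ to minimize a loss $f_i(w)$. The game gradient and its Jacobian are
\[
F(w)=\bigl(\partial_{w_i}f_i(w)\bigr)_i,\qquad DF(w)=S(w)+A(w),
\]
with $S$ symmetric and $A$ antisymmetric. The game is monotone if $S\succeq0$ everywhere. Its Nash equilibria are then the zeros of $F$.

The extragradient method \cite{korpelevich} stores a few vectors, and its iteration count is proportional to the condition number. Symplectic Gradient Adjustment \cite{balduzzi} and Competitive Gradient Descent \cite{cgd} use mixed second derivatives to counter the rotation caused by $A$. The method LRSGA \cite{lrsga} replaces these derivatives by dense secant approximations. Foglia, Pisani and Colao \cite{lmlrsga} truncate those approximations to $\ell$ curvature pairs, as in L-BFGS \cite{nocedal}, with the aim of retaining second-order behaviour in little memory. They prove local linear convergence, at a rate that deteriorates polynomially with the conditioning. Jiang and Mokhtari \cite{jiang} obtain global superlinear rates for a quasi-Newton method that stores a dense matrix. The ellipsoid method solves monotone problems in time polynomial in the dimension and in the number of requested bits \cite{nor}, and it also stores a dense matrix.

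Woodworth and Srebro \cite{ws} asked whether such guarantees need quadratic memory, already in convex minimization. It is now known that reducing the memory forces additional queries \cite{marsden,menart}. For feasibility problems given by a separation oracle, Blanchard \cite{blanchard} showed that randomized methods with $d^{1+\delta}$ bits, $\delta<1/4$, need a number of queries that grows like a power of the inverse accuracy, over a wide range of accuracies; see also \cite{yu}. The usual reduction of monotone games to feasibility therefore cannot give a polynomial method with almost linear memory. On the positive side, recursive cutting planes \cite{bzj} divide the quadratic memory by $p$ at the price of an exponent $p$ in the query count, and linear systems can be solved in linear space and polynomial time \cite{lny}. We know of no published method that combines polynomial time with polynomially subquadratic memory for nonlinear monotone games.

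This paper gives such a method for smooth games. Suppose that $F$ is strongly monotone, that $F$ and $DF$ are Lipschitz, and that $b\ge\log_2d$ bounds the number of requested bits and the logarithms of all problem constants. Suppose also that $F$ can be evaluated repeatably to $O(b)$ bits. For every fixed $\delta>0$, Theorem~\ref{thm:main} computes the equilibrium with high probability using
\[
(db)^{O(1)}\ \text{operations}\qquad\text{and}\qquad \ell=d^{\delta}(\log db)^{O_\delta(1)}\ \text{stored vectors}.
\]
The entries have $O(b)$ bits, and storing the answer already takes $\Omega(db)$ bits. The memory is thus almost minimal in the dimension and the precision simultaneously. In particular, the history length depends on the condition number $\kappa$ only through $\log\log\kappa$, so it stays short even when $\kappa$ is exponential in $d$.

Unlike a secant method, LM-CR stores no measured curvature. Its history determines polynomially many points, and a full-rank metric is recomputed from finite differences at those points. The main step is to merge many such histories into one without losing too much of what they can see. The symmetric and antisymmetric components behave very differently here. The long construction is needed only for $S$. The rotation $A$, which may be exponentially larger, is captured by a single random point.

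The result concerns complexity. The polynomial exponent is large, and we report no experiments. Because we use randomness, a Lipschitz Jacobian and a factor $d^\delta$ of extra memory, we do not settle the questions of \cite{ws} in their original deterministic and nonsmooth form.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:gauss} studies the symmetric component at Gaussian points. Section~\ref{sec:lm} constructs the limited-memory metric. Section~\ref{sec:conv} proves global convergence and treats polyhedral strategy sets, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Mathematical Framework}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. A \emph{metric} is a positive definite matrix $T$, and $|x|_T^2=x^\top Tx$.

\begin{assumption}\label{ass}
Let $d\ge2$ and $b\ge\log_2d$ be integers. The map $F\in C^1(\R^d,\R^d)$ satisfies, for all $w,w'$,
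\[
S(w)\succeq2^{-b}I,\qquad \|DF(w)\|\le2^b,\qquad \|DF(w)-DF(w')\|\le2^b|w-w'|,
\]
and its unique zero $w^*$ satisfies $|w^*|\le2^b$.
\end{assumption}

The algorithm queries points with $O(b)$-bit coordinates. It receives $F$ with error at most $2^{-Cb}$, for a sufficiently large constant $C$, and equal queries receive equal answers. It may toss fresh coins. All work space is counted, including any random bits that are used again.

Put $N=db$ and fix $\delta\in(0,1]$. Increasing $b$ preserves Assumption~\ref{ass}, so we assume that $b$ exceeds a large constant depending on $\delta$. A quantity is \emph{polynomial} if it is at most $N^C$ for an absolute constant $C$. An error is \emph{negligible} if, for any constant $C$, it can be made smaller than $2^{-Cb}$ by working with $O(b)$-bit numbers. We analyse the method with exact samples, roots and derivatives, and account for rounding in the proof of Theorem~\ref{thm:main}.

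Under a substitution $x=B\tilde x$, a field $F$ becomes $B^\top F(B\tilde x)$. Metrics and Jacobians are transformed by congruence with $B$, and covariances by the inverse congruence. Monotonicity is preserved. By \emph{coordinates in which $T=I$} we mean the choice $B=T^{-1/2}$.

A $d\times d$ matrix with $O(b)$-bit entries is \emph{implicit} if a deterministic routine returns any requested entry in polynomial time and $O(N)$ bits of work space. The routine may read stored data and query $F$. The next fact is standard; see \cite{lny} for much faster algorithms.

\begin{lemma}\label{lem:la}
Up to negligible errors, sums and products of two implicit matrices are implicit. So are $V^{-1}$ and $V^{\pm1/2}$ for an implicit metric $V\succeq2^{-O(b)}I$.
\end{lemma}

\begin{proof}
Sums and products are immediate. Scale $V$ to an integer matrix. For a prime $p>d$, the traces of $V,\dots,V^d$ modulo $p$ can be found by matrix--vector products that keep $O(d)$ residues. Newton's identities then give $\det V$ modulo $p$. Since $|\det V|\le2^{O(N)}$, Chinese remaindering over primes of polynomial size, one at a time, gives $\det V$ in $O(N)$ bits. The same applies to minors, so Cramer's rule gives $V^{-1}$. Finally,
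\[
V^{-1/2}=\frac2\pi\int_{\R}e^r(V+e^{2r}I)^{-1}\,dr .
\]
The integrand is analytic for $|\mathrm{Im}\,r|<\pi/2$ and decays exponentially. The trapezoidal rule with $O(b^2)$ nodes therefore has negligible error.
\end{proof}

For square roots of singular matrices we first add a negligible multiple of $I$. Each nested use of Lemma~\ref{lem:la} multiplies the running time by a polynomial, so the nesting depth must stay bounded by an absolute constant. For this reason a new metric cannot simply be defined by sampling from the previous one.

\section{Gaussian Analysis of the Symmetric Component}\label{sec:gauss}

Fix a centre $c$, a level $t>0$ and a parameter $\lambda\ge0$, with $|c|,t,1/t,\lambda\le2^{O(b)}$. The map
\[
\Phi(y)=\frac{F(c+y)-F(c-y)}{2t}+\lambda y
\]
is odd and strongly monotone. Hence, for $y\ne0$,
\begin{equation}\label{eq:ray}
0<\ip{\Phi(ry)}{ry}\le r\ip{\Phi(y)}{y}\qquad(0<r\le1).
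\end{equation}
For $x\neq0$ define the \emph{gauge} $s(x)>0$ and the field $G(x)$ by
\[
\bigl\langle\Phi(x/s(x)),\,x/s(x)\bigr\rangle=1,\qquad G(x)=s(x)\,\Phi(x/s(x)),
\]
and set $s(0)=0$, $G(0)=0$. Both maps are positively homogeneous, $s$ is even and $G$ is odd. This is a variant of the homogenization of Andersen and Ye \cite{andersen}. The matrix $S_G(x)=\sym DG(x)$ depends only on the direction of $x$.

\begin{lemma}\label{lem:gauge}
For all $x,y$,
\begin{equation}\label{eq:cs}
\ip{G(x)}{x}=s(x)^2,\qquad |\ip{G(x)}{y}+\ip{G(y)}{x}|\le2s(x)s(y).
\end{equation}
In particular $S_G\succeq0$. On the unit sphere, $s$, $1/s$, $\|DG\|$ and the Lipschitz constant of $DG$ are at most $2^{O(b)}$.
\end{lemma}

\begin{proof}
The identity follows from the definition. For $p=x/s(x)$ and $q=\pm y/s(y)$, monotonicity gives $\ip{\Phi(p)}q+\ip{\Phi(q)}p\le2$, which is the inequality. It implies $\ip{G(x)-G(y)}{x-y}\ge(s(x)-s(y))^2\ge0$.

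For $|x|=1$, the root $r=1/s(x)$ of $\ip{\Phi(rx)}{rx}=1$ lies between $2^{-O(b)}$ and $2^{O(b)}$. At the root, the derivative of the left side in $r$ is at least $1/r$. Its first derivatives are bounded and Lipschitz with constants $2^{O(b)}$ on this range. The implicit function theorem gives the last assertion.
\end{proof}

Consequently $s$ and $G$ can be evaluated by bisection, and any entry of $S_G$ by finite differences, with negligible error. For a covariance $\Sigma\succeq0$ we define the \emph{energy}
\[
\En(\Sigma)=\E\,s(x)^2,\qquad x\sim\Nor(0,\Sigma).
\]

\begin{lemma}\label{lem:energy}
Let $x\sim\Nor(0,\Sigma)$, and let $y$ be a square-integrable vector independent of $x$.
\begin{enumerate}
\item[(i)] $\En(\Sigma)+\E\tr(\Sigma S_G(x+y))\le2\,\E[s(x)s(x+y)]$.
\item[(ii)] If $\Sigma\preceq\Sigma_1$, then $\En(\Sigma)\le4\En(\Sigma_1)$. Also $s(u)^2\le4\En(T^{-1})|u|_T^2$ for every $u$ and every metric $T$.
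\item[(iii)] If $y\sim\Nor(0,\Sigma')$, then $\E\tr(\Sigma S_G(x+y))\ge\En(\Sigma)/8-2\En(\Sigma')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gaussian integration by parts gives $\E\ip{G(x+y)}x=\E\tr(\Sigma S_G(x+y))$. Since $G$ is odd, $\E\ip{G(x)}{x+y}=\En(\Sigma)$. Now \eqref{eq:cs} gives (i).

With $y\sim\Nor(0,\Sigma_1-\Sigma)$, part (i) gives $\En(\Sigma)\le2\sqrt{\En(\Sigma)\En(\Sigma_1)}$. This is the first claim of (ii). For the second, take $\Sigma=uu^\top/|u|_T^2\preceq T^{-1}$.

For (iii), put $E_1=\En(\Sigma+\Sigma')=\E\ip{G(x+y)}{x+y}$. Exchanging $x$ and $y$ in (i),
\[
\E\ip{G(x+y)}y\le2\sqrt{\En(\Sigma')E_1}\le E_1/2+2\En(\Sigma').
\]
Subtract this from $E_1$ and use $E_1\ge\En(\Sigma)/4$.
\end{proof}

Let $n\ge1$ and $h=2n+4$. A matrix $X\in\R^{d\times h}$ describes a low-dimensional sphere, on which we average the curvature:
\[
M(X)=\E_z\,S_G(Xz),\qquad z\ \text{uniform on the unit sphere of }\R^h .
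\]
We study $M$ under the following conditions, where $0<\varepsilon\le1$:
\begin{equation}\label{eq:setting}
\begin{gathered}
\En(\Sigma)\le4\quad\text{whenever }0\preceq\Sigma\preceq I,\\
X\text{ has independent }\Nor(0,C)\text{ columns},\qquad \varepsilon^2I\preceq C\preceq2I .
\end{gathered}
\end{equation}
They imply
\begin{equation}\label{eq:trace}
s(x)\le2|x|,\qquad \En(C)\le8,\qquad \E\tr M(X)\le\varepsilon^{-2}\,\E\tr(CM(X))=\varepsilon^{-2}\En(C)\le8\varepsilon^{-2}.
\end{equation}
The matrix $S_G$ may oscillate on exponentially small scales. The next lemma shows that its spherical average is stable. Smoothing by averages over random subspaces was used by Klartag and Regev \cite{kr} in communication complexity.

\begin{lemma}\label{lem:stable}
Assume \eqref{eq:setting}, $0<\omega\le1$ and $2^n\ge144d/\omega^2$. Let $X'$ be an independent copy of $X$, and put $X_\omega=X\cos\omega+X'\sin\omega$. Then
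\[
\E\|M(X_\omega)-M(X)\|_*\le20\,n\omega/\varepsilon^2 .
\]
\end{lemma}

\begin{proof}
We first remove the rotation. Let $y\sim\Nor(0,I)$, $B=\E[G(y)y^\top]$ and $U(x)=G(x)+B^\top x$. For every unit vector $u$, \eqref{eq:cs} gives
\[
\ip{U(x)}u=\E_y\bigl[(\ip{G(x)}y+\ip{G(y)}x)\ip yu\bigr]\le4s(x).
\]
Thus $\E|U|^2\le128$ under $\Nor(0,C)$. The matrices $DG$ and $DU$ differ by a constant.

Let $U=\sum_jU_j$ be the Hermite expansion under $\Nor(0,C)$. The component of $DU$ of degree $j$ is $DU_{j+1}$, and
\[
\E\|DU_{j+1}\|_F^2\le\varepsilon^{-2}(j+1)\,\E|U_{j+1}|^2 .
\]
For unit vectors $z,z'$, the Gaussian vectors $Xz,Xz'$ have correlation $\ip z{z'}$. Averaging over $z$ therefore keeps different degrees orthogonal. It multiplies the squared norm in degree $j$ by $\E\ip z{z'}^j$, where $z,z'$ are independent and uniform. This moment vanishes for odd $j$, and
\[
(2i+1)\,\E\ip z{z'}^{2i}=\prod_{l=0}^{i-1}\frac{2l+3}{h+2l}\le2^{-n}\qquad(i\ge n),
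\]
because the first $n$ factors are at most $1/2$ and the others are at most $1$. Hence $M=M_0+M_1$, where $M_0$ is a polynomial in $X$ of degree at most $2n$ and
\[
\E\|M_1(X)\|_*\le\sqrt{128\,d\,2^{-n}}/\varepsilon\le\omega/\varepsilon .
\]
By \eqref{eq:trace}, $\E\|M_0(X)\|_*\le9/\varepsilon^2$.

M.~Riesz's interpolation formula \cite[Ch.~X]{zygmund} states that every trigonometric polynomial $f$ of degree at most $2n$ satisfies $f'(r)=\sum_la_lf(r+r_l)$, with fixed nodes $r_l$ and $\sum_l|a_l|=2n$. Apply it entrywise to $f(r)=M_0(X_r)$. Each $X_r$ has the law of $X$, so $\E\|f'(r)\|_*\le18n/\varepsilon^2$. Integrate over $[0,\omega]$ and add the two remainders.
\end{proof}

It follows that any directions carrying much of $M(X)$ have substantial energy of their own, even if they are selected after $X$ has been seen.

\begin{proposition}\label{prop:own}
Under the hypotheses of Lemma~\ref{lem:stable}, let $P$ be any random matrix with $0\preceq P\preceq I$, possibly dependent on $X$. Then
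\[
\E\tr(PM(X))\le\frac{20n\omega}{\varepsilon^2}+\frac{12}{\varepsilon\omega}\sqrt{\E\,\En(P)} .
\]
\end{proposition}

\begin{proof}
Choose $X'$ independent of $(X,P)$, fix a unit vector $z$, and put $\sigma=\varepsilon\sin\omega\ge\varepsilon\omega/2$. Since $C\sin^2\omega\succeq\sigma^2P$, conditionally on $(X,P)$ we can write $X_\omega z=\sigma x+y$, with $x\sim\Nor(0,P)$ independent of $y$. Lemma~\ref{lem:energy}(i) and Cauchy--Schwarz give
\[
\sigma^2\,\E\tr(PS_G(X_\omega z))\le2\sigma\sqrt{\E\,\En(P)}\,\sqrt{\En(C)} .
\]
Average over $z$, use $\En(C)\le8$, and replace $X_\omega$ by $X$ using Lemma~\ref{lem:stable}.
\end{proof}

\section{Limited Memory Curvature Regeneration}\label{sec:lm}

We now construct a short history that defines an implicit metric comparable to $s$. Although the history is produced with the help of earlier metrics, it is read without them.

\subsection{Regenerating one spherical average}

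Curvature may be concentrated in very thin layers, which uniform sampling would miss. Monotonicity lets us find these layers by bisection. Draw a uniformly random orthonormal pair $z,z'\in\R^h$, and put
\[
p=Xz,\qquad v=Xz',\qquad \psi(r)=\ip{G(p+rv)}v+r,\qquad \Delta=\psi(1)-\psi(0).
\]
Note that $\psi'\ge1$. Draw $u$ uniformly from $[0,1]$, solve $\psi(r)-\psi(0)=u\Delta$, and return
\begin{equation}\label{eq:Y}
Y=\frac{\Delta\,S_G(p+rv)}{1+v^\top S_G(p+rv)v}.
\end{equation}
This construction is compatible with linear changes of coordinates and involves no metric.

One sample is a function of $2h+1$ uniform variables, via the Gaussian quantile function and Gram--Schmidt. We choose a \emph{seed} consisting of independent uniform $u',u''\in[0,1)^{2h+1}$. The vectors $u'+lu''\bmod1$, for $l=1,\dots,m$, are uniform and pairwise independent. Let $\widehat M(X)\succeq0$ be the mean of the corresponding samples.

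\begin{lemma}\label{lem:sample}
Assume \eqref{eq:setting}, with $h,1/\varepsilon,1/\beta$ polynomial. For a polynomial $m$,
\[
\E[\widehat M(X)\mid X]=M(X),\qquad \E\|\widehat M(X)-M(X)\|_*\le\beta .
\]
\end{lemma}

\begin{proof}
Given $p,v$, the variable $r$ has density $\psi'/\Delta$, and $\psi'(r)$ is the denominator in \eqref{eq:Y}. For each fixed $r$ the direction of $z+rz'$ is uniform. This proves the first identity. The same change of density gives, for $B>0$,
\[
\E[\tr Y;\ \tr Y>B]=\E\bigl[\tr S_G(q);\ \Delta\tr S_G(q)>B(1+v^\top S_G(q)v)\bigr],
\]
where on the right $q=p+rv$ and $r$ is uniform and independent of $(p,v)$.

The vectors $p,v$ are independent with law $\Nor(0,C)$. By \eqref{eq:cs}, $\Delta\le1+(s(p)+s(p+v))^2$. So $\Delta\le N^2$ except with probability $e^{-\Omega(N^2)}$. This exception contributes negligibly, because $\tr S_G\le2^{O(b)}$.

Let $a$ be a top unit eigenvector of $S_G(q)$, so that $v^\top S_G(q)v\ge\ip av^2\tr S_G(q)/d$. When $\Delta\le N^2$, the event on the right forces $\ip av^2<dN^2/B$. Given $r$ and $q$, the vector $v$ is Gaussian with covariance $C/(1+r^2)\succeq\varepsilon^2I/2$. The conditional probability of the last inequality is therefore at most $2\varepsilon^{-1}N\sqrt{d/B}$. By homogeneity and \eqref{eq:trace}, $\E\tr S_G(q)\le8/\varepsilon^2$. Thus, up to a negligible term,
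\[
\E[\tr Y;\ \tr Y>B]\le16\varepsilon^{-3}N\sqrt{d/B}.
\]
A polynomial $B$ makes this at most $\beta/4$. The truncated samples $Y1_{\{\tr Y\le B\}}$ are pairwise independent given $X$. Their mean has expected nuclear-norm error at most $B\sqrt{d/m}$, which is at most $\beta/4$ for a polynomial $m$. The total error is at most $3\beta/4$.
\end{proof}

\subsection{Packing many spheres into one record}

Let $T$ be a metric and let $P_1,\dots,P_J\succeq0$ be covariances, which we call \emph{pieces}. Suppose that, for some $e\in(0,1]$,
\begin{equation}\label{eq:input}
\En(\Sigma)\le4\ \ \text{for }0\preceq\Sigma\preceq T^{-1},\qquad \sum_iP_i\preceq T^{-1},\qquad \frac1J\sum_i\En(P_i)\ge e .
\end{equation}
Both $J$ and $1/e$ will be polynomial. Set
\[
\varepsilon=\frac{\sqrt e}{16},\qquad \beta=2^{-22}e^3,\qquad \omega=\frac{\beta\varepsilon^2}{20n},\qquad e^+=\frac{(\beta\varepsilon\omega)^2}{216},
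\]
where $n$ is the least positive integer with $2^n\ge144d/\omega^2$. Then $n=O(\log(d/e))$ and $e^+=\Theta(e^{15}/n^2)$.

We use the following standard unit vectors $\zeta_1,\dots,\zeta_J\in\R^k$ (see \cite{devore}). Let $r=\lceil\log_2(J+1)\rceil$, choose a prime $q\in[r/\varepsilon,2r/\varepsilon]$, and put $k=q^2$. Let $\zeta_i$ be the normalized indicator of the graph of the polynomial over $\mathbb F_q$ whose coefficients are the binary digits of $i$. Two such graphs meet in fewer than $r$ points, so $|\ip{\zeta_i}{\zeta_j}|\le\varepsilon$ for $i\neq j$.

\begin{algorithm}[ht]
\caption{One trial of \textsc{Encode}$(T;P_1,\dots,P_J;e)$}\label{alg:encode}
\begin{algorithmic}[1]
\State Draw $\Xi_0\in\R^{d\times h}$ with independent $\Nor(0,T^{-1})$ columns. Set $V_1=\dots=V_k=0$.
\For{$i=1,\dots,J$}
\State Draw $\Xi_i\in\R^{d\times h}$ with independent $\Nor(0,P_i)$ columns.
\State $V_a\gets V_a+\zeta_{i,a}\Xi_i$ for $a=1,\dots,k$, and discard $\Xi_i$.
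\EndFor
\State \textbf{Output:} the \emph{record} $(\Xi_0,V_1,\dots,V_k)$, with a fresh seed and the parameters in use.
\end{algorithmic}
\end{algorithm}

A record holds $O(kh)$ vectors. It determines
\[
X_i=\varepsilon\Xi_0+\sum_a\zeta_{i,a}V_a,\qquad \widehat M_i=\widehat M(X_i),\qquad T'=T+d\sum_i\widehat M_i .
\]
Its \emph{contribution} $T'-T$ is implicit and is computed without access to $T$ or to the $P_i$. In coordinates in which $T=I$, we define the pieces of the record by
\begin{equation}\label{eq:pieces}
P_i'=d\,Z\widehat M_iZ,\quad Z=(T')^{-1/2},\qquad\text{so that}\qquad \sum_iP_i'=T^{-1}-(T')^{-1}.
\end{equation}
This is the ``pretty good measurement'' of quantum information. The Cauchy--Schwarz step below is that of Barnum and Knill \cite{bk}.

\begin{proposition}\label{prop:encode}
Under \eqref{eq:input}, one trial satisfies
\[
\E\,\frac1J\sum_i\En(P_i')\ge6e^+,\qquad \E\,|u|_{T'}\le|u|_T+\frac{3dJ}{\varepsilon}\,s(u)\quad\text{for every fixed }u .
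\]
\end{proposition}

\begin{proof}
Take $T=I$. The columns of $X_i$ are independent Gaussians with covariance
\[
C_i=\varepsilon^2I+\sum_j\ip{\zeta_i}{\zeta_j}^2P_j,\qquad \varepsilon^2I\preceq C_i-P_i\preceq2\varepsilon^2I .
\]
So \eqref{eq:setting} holds for each $X_i$, and $\En(C_i-P_i)\le8\varepsilon^2$. Lemmas~\ref{lem:energy}(iii) and~\ref{lem:sample} give
\[
\E\sum_i\tr(P_i\widehat M_i)\ge J(e/8-16\varepsilon^2)=Je/16 .
\]
Now $\tr(P_i\widehat M_i)$ is the Frobenius product of $Z^{-1/2}P_iZ^{-1/2}$ and $Z^{1/2}\widehat M_iZ^{1/2}$. Since $\sum_iP_i\preceq I$,
\[
\sum_i\|Z^{-1/2}P_iZ^{-1/2}\|_F^2\le\sum_i\tr(Z^{-2}P_i)\le\tr T',\qquad
\|Z^{1/2}\widehat M_iZ^{1/2}\|_F^2=\frac{\tr(P_i'\widehat M_i)}d .
\]
By \eqref{eq:trace}, $\E\tr T'\le9dJ/\varepsilon^2$. Cauchy--Schwarz therefore yields
\[
\E\,\frac1J\sum_i\tr(P_i'\widehat M_i)\ge\frac{e^2\varepsilon^2}{9\cdot256}\ge4\beta .
\]
By Lemma~\ref{lem:sample}, Proposition~\ref{prop:own} and concavity of the square root, the left side is at most
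\[
\beta+\beta+\frac{12}{\varepsilon\omega}\Bigl(\E\,\frac1J\sum_i\En(P_i')\Bigr)^{1/2}.
\]
This proves the first claim.

For the second, let $|u|=1$. Lemma~\ref{lem:energy}(i) with $\Sigma=\varepsilon^2uu^\top\preceq C_i$ gives $\E\,u^\top\widehat M_iu\le6s(u)/\varepsilon$. It remains to use $|u|_{T'}\le1+\frac d2\sum_iu^\top\widehat M_iu$.
\end{proof}

The average energy of the new pieces lies in $[0,4]$, so it is at least $3e^+$ with probability at least $3e^+/4$. We test it against the threshold $2e^+$ with tolerance $e^+$. Such a test needs polynomially many samples, because $s(x)^2\le4|x|_T^2$. A majority vote among $O(N)$ sample means makes its error probability at most $2^{-N}$. The routine \textsc{Encode} repeats the trial until the test accepts, and aborts after $\lceil N/e^+\rceil$ trials. Except with probability $2^{-\Omega(N)}$, it returns a record whose $J$ pieces have average energy at least $e^+$.

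\subsection{Merging records}

The bound $e^+$ does not depend on $J$, and the size of a record depends on $J$ only logarithmically. We exploit this with a counter in the style of Bentley and Saxe \cite{bs}. Put
\[
L=\lceil1/\delta\rceil,\qquad e_{-1}=\tfrac14,\qquad e_j=(e_{j-1})^+,\qquad K=\lfloor(4d/e_L)^{1/L}\rfloor+1 .
\]
Then $1/e_L\le(\log N)^{O_\delta(1)}$ and $K\le d^\delta(\log N)^{O_\delta(1)}$. Since $b$ is large in terms of $\delta$, both $1/e_L$ and $K^L\le2^{L+2}d/e_L$ are polynomial.

\begin{algorithm}[ht]
\caption{\textsc{Halve}$(T_0)$}\label{alg:halve}
\begin{algorithmic}[1]
\State Start with an empty stack. At all times, $T$ is $T_0$ plus the contributions of the stack.
\Loop
\State Test $\En(T^{-1})$ against $3/8$ with tolerance $1/8$. If the answer is ``below'', \textbf{return} $T$.
\State Push \textsc{Encode}$(T;T^{-1};\frac14)$ with height $0$.
\While{the top $K$ records have a common height $j$}
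\State Let $T_-$ be $T$ without the contributions of these $K$ records.
\State Replace them by \textsc{Encode}$(T_-;\text{all their pieces};e_j)$, with height $j+1$.
\EndWhile
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:halve}
Let $\En(T_0^{-1})\le1$. Except with probability $2^{-\Omega(N)}$, Algorithm~\ref{alg:halve} returns a metric with $\En(T^{-1})\le1/2$. It calls \textsc{Encode} at most $2K^L$ times and stores $d^\delta(\log N)^{O_\delta(1)}$ vectors.
\end{proposition}

\begin{proof}
Take $T_0=I$. Every metric that occurs dominates $I$, so Lemma~\ref{lem:energy}(ii) gives the first condition in \eqref{eq:input}. Suppose that the tests and the calls to \textsc{Encode} succeed. We claim that each record of height $j$ was encoded over the metric defined by the records beneath it, and has $K^j$ pieces of average energy at least $e_j$.

For height $0$, the test guarantees $\En(T^{-1})\ge1/4$, so \eqref{eq:input} holds. For a merge, the sums \eqref{eq:pieces} of the $K$ records telescope to a matrix dominated by $T_-^{-1}$, so \eqref{eq:input} holds again. The records beneath a surviving record are never changed. This proves the claim.

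A record of height $L$ would give
\[
K^Le_L\le\sum_i\En(P_i)\le4\sum_i\tr P_i\le4d,
\]
contrary to the choice of $K$. Hence the algorithm returns before creating $K^L$ records of height $0$, and the final test gives $\En(T^{-1})\le1/2$. There are at most $KL+1$ records at any time. Each has $O(kh)=(\log N)^{O_\delta(1)}$ vectors.
\end{proof}

\begin{remark}
A merged record need not approximate the records that it replaces. It preserves only the number of pieces that fit into the covariance budget and have appreciable energy. That number cannot exceed $4d/e_L$, which forces termination.
\end{remark}

\subsection{Discarding the old history}

Starting from the Euclidean metric, $O(b)$ calls to \textsc{Halve} would produce a metric comparable to $s$, but the history length would be proportional to $b$. Continuation in $\lambda$ removes this factor. Write $s_{c,t}$ for the gauge with $\lambda=0$.

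\begin{theorem}\label{thm:metric}
Under Assumption~\ref{ass} there is a polynomial $\rho$ with the following property. Given $c,t$ with $|c|,t,1/t\le2^{O(b)}$, one can compute a history defining an implicit metric $Q$ such that, with probability at least $1-N^{-6}$,
\begin{equation}\label{eq:round}
|x|_Q/\rho\le s_{c,t}(x)\le|x|_Q\qquad\text{for all }x .
\end{equation}
The computation takes polynomial time and stores $d^\delta(\log N)^{O_\delta(1)}$ vectors.
\end{theorem}

\begin{proof}
Let $\lambda$ run through $2^b/t,\,2^{b-1}/t,\dots,2^{-b}/t,\,0$. We maintain \eqref{eq:round} for the current gauge $s$. For the first value, $Q=2\lambda I$ works. Each change of $\lambda$ decreases $\ip{\Phi(y)}y$ by a factor of at most $2$; the last change uses strong monotonicity. By \eqref{eq:ray}, the new gauge satisfies $|x|_Q/(2\rho)\le s(x)\le|x|_Q$.

Put $T_0=Q/(36\rho^2)$. Then $|x|_{T_0}\le s(x)/3$ and $\En(T_0^{-1})\le36\rho^2d$. Let $\Lambda$ run through the powers of two, from the first one above $36\rho^2d$ down to $2$. For each $\Lambda$, apply \textsc{Halve} to the current metric with $(G,s)$ replaced by $(G/\Lambda,s/\sqrt\Lambda)$, and keep the returned records. This scaling preserves Lemma~\ref{lem:gauge}. After $O(\log(\rho d))$ calls we have a metric $T$ with $\En(T^{-1})\le1$. By Lemma~\ref{lem:energy}(ii),
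\[
s(x)^2\le4|x|_T^2\le\tfrac49s(x)^2+4x^\top(T-T_0)x .
\]
Thus $Q'=8(T-T_0)$ satisfies $s(x)\le|x|_{Q'}$. This matrix involves only the new records, so the old history can be erased.

For the other inequality, fix $u$ with $s(u)\le1$. The final metric is reached from $T_0$ through a chain of records, each encoded over its predecessors. Hence $|u|_T-|u|_{T_0}$ is at most the sum of the nonnegative increments of the norm of $u$ over all trials, accepted or not. We abort if the bound on the number of calls in Proposition~\ref{prop:halve} is exceeded. Applying Proposition~\ref{prop:encode} conditionally to each trial before any failure, the expected sum is at most $N^{C_1}\log\rho$, where $C_1$ is absolute.

Choose $u_1,\dots,u_d\in\{s\le1\}$ maximizing $|\det(u_1,\dots,u_d)|$. By Cramer's rule, every vector in $\{s\le1\}$ is a combination of them with coefficients in $[-1,1]$. Markov's inequality gives, with probability at least $1-N^{-8}$,
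\[
\sup_{s(u)\le1}|u|_{Q'}\le\sqrt8\sum_i|u_i|_T\le N^{C_1+10}\log\rho .
\]
This is at most $\rho$ for $\rho=N^{C_1+11}$. A union bound over the $2b+1$ changes of $\lambda$ proves \eqref{eq:round}.

Only two histories coexist, each coming from $O(\log N)$ calls to \textsc{Halve}. Every metric is a weighted sum of contributions and, initially, of the identity. Pieces and Gaussian samples are obtained from such sums by a bounded number of operations from Lemma~\ref{lem:la}. The running time is therefore polynomial.
\end{proof}

\section{On the global convergence of LM-CR}\label{sec:conv}

We now use Theorem~\ref{thm:metric} to solve the game, halving the level $t$ at each stage. By definition and monotonicity,
\begin{equation}\label{eq:unit}
s_{c,t}(y)\le1\iff\ip{F(c+y)-F(c-y)}y\le2t\ \Longrightarrow\ 0\le\ip{F(c+y)-F(c)}y\le2t .
\end{equation}
Put $D=17\rho N^4$. We call the pair $(c,t)$ \emph{centred} if
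\begin{equation}\label{eq:centred}
s_{c,t}(w^*-c)\le D\qquad\text{and}\qquad\ip{F(c)}{c-w^*}\le3Dt .
\end{equation}

The metric $Q$ of Theorem~\ref{thm:metric} ignores a constant rotation, however large. We restore it by setting
\begin{equation}\label{eq:W}
\widehat Q=Q+\frac{F(c)F(c)^\top}{t^2},\qquad W=\widehat Q+\frac{A(p)^\top\widehat Q^{-1}A(p)}{t^2},\qquad p=c+\widehat Q^{-1/2}\xi,
\end{equation}
where $\xi$ is uniform in the cube $[-d^{-1/2},d^{-1/2}]^d$. Once $p$ is stored, $A(p)$ is implicit by finite differences, and so is $W$.

\begin{lemma}\label{lem:W}
There is a polynomial $R\ge2$ such that, if $(c,t)$ is centred and \eqref{eq:round} holds, then with probability at least $1-N^{-6}$,
\[
|w^*-c|_W\le R\qquad\text{and}\qquad |F(w)|_{W^{-1}}\le Rt\quad\text{whenever }|w-c|_W\le1 .
\]
\end{lemma}

\begin{proof}
Divide $F$ by $t$, and take coordinates in which $c=0$ and $\widehat Q=I$. Then $|F(0)|\le1$ and $|w^*|\le(\rho+3)D$. Put $F_0=F-F(0)$. For $y,y'$ in the unit ball, \eqref{eq:unit} and monotonicity give
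\[
\nu(y,y'):=4-\ip{F_0(y)}{y'}-\ip{F_0(y')}y\ge0 .
\]
Let $y'$ be uniform on the unit sphere. Since $\E\nu(y,y')+\E\nu(-y,y')=8$, we have $|\E[\nu(y,y')y']|\le8$. With $B=d\,\E[F_0(y')y'^\top]$ this reads $|F_0(y)+B^\top y|\le8d$. Pairing with $y$ gives $\|\sym B\|\le8d+2$. Let $\Omega$ be the antisymmetric part of $B$. Then the strongly monotone map $U(y)=F(y)-\Omega y$ satisfies $|U|\le20d$ on the unit ball.

We have $U(w^*)=-\Omega w^*$, which is orthogonal to $w^*$. For $|y|\le1$, monotonicity gives $\ip{U(w^*)}y\le\ip{U(y)}{y-w^*}$. Hence $|\Omega w^*|\le20d(1+|w^*|)$.

Next fix $i\ne j$ and freeze all other coordinates in the cube. The planar map $(U_i,U_j)$ is strongly monotone, hence injective, and its image lies in a disc of radius $20d$. Its Jacobian determinant is at least $(A-\Omega)_{ij}^2$. The square has area $4/d$, so the change of variables formula gives $\E(A(p)-\Omega)_{ij}^2\le400d^3$. By Markov's inequality, $\|A(p)-\Omega\|$ is polynomial with the stated probability.

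Since $W=I+A(p)^\top A(p)$, the norm $|w^*|_W$ is then polynomial. If $|y|_W\le1$, then $|F(y)|_{W^{-1}}\le|F(y)|\le20d+1+\|A(p)-\Omega\|$.
\end{proof}

Within one stage we divide $F$ by $t$ and use coordinates in which $c=0$ and $W=I$. Thus $t=1$, $|w^*|\le R$, and $|F|\le R$ on the unit ball. Define the restricted gap function and its convex sublevel set
\[
\Gamma(w)=\max_{|y|\le3R}\ip{F(y)}{w-y},\qquad \mathcal K=\{w:\ |w|\le3R,\ \Gamma(w)\le\tfrac14\}.
\]
Preconditioned gradient steps find points of $\mathcal K$ that reach almost as far as $w^*$ in any prescribed direction.

\begin{lemma}\label{lem:inner}
Let $|g|\le1$ and $0<\sigma\le1$, with $1/\sigma$ polynomial. In polynomial time, and with $O(1)$ additional vectors, one can find $w'$ such that
\[
|w'|\le3R,\qquad\Gamma(w')\le\tfrac1{16},\qquad\ip g{w'-w^*}\ge-\sigma .
\]
\end{lemma}

\begin{proof}
Let $\varphi(w)=(|w|-R)_+^2-\ip gw$, $\gamma=1/(128R^2)$ and $\widetilde F=F+\gamma\nabla\varphi$. If $\varphi(w)\le\varphi(w^*)+1$, then $r=(|w|-R)_+$ satisfies $r^2\le r+2R+1$, so $|w|\le3R$. This applies to the zero $\tilde w$ of $\widetilde F$, because $0=\ip{\widetilde F(\tilde w)}{\tilde w-w^*}\ge\gamma(\varphi(\tilde w)-\varphi(w^*))$.

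Starting from $w_0=0$, take $m$ steps
\[
w_{k+1}=w_k-\eta_k\widetilde F(w_k),\qquad\eta_k=\frac{m^{-1/2}}{1+|\widetilde F(w_k)|}.
\]
For every $y$,
\begin{equation}\label{eq:regret}
|w_{k+1}-y|^2\le|w_k-y|^2-2\eta_k\ip{\widetilde F(w_k)}{w_k-y}+1/m .
\end{equation}
The choice $y=\tilde w$ shows that $|w_k|\le7R$. Since $|\widetilde F|\le2R$ on the unit ball, monotonicity against the points of this ball gives $|\widetilde F(w_k)|\le\ip{\widetilde F(w_k)}{w_k}+16R^2$. Summing \eqref{eq:regret} with $y=0$, we obtain
\[
\sqrt m=\sum_k\eta_k\bigl(1+|\widetilde F(w_k)|\bigr)\le\tfrac12+17R^2\sum_k\eta_k .
\]
So $\sum_k\eta_k\ge\sqrt m/(34R^2)$. Let $w'$ be the average of the $w_k$ with weights $\eta_k$. For $|y|\le3R$, \eqref{eq:regret}, monotonicity of $F$ and convexity of $\varphi$ give
\[
\ip{F(y)}{w'-y}+\gamma\bigl(\varphi(w')-\varphi(y)\bigr)\le170R^4/\sqrt m\le\gamma\sigma
\]
for a polynomial $m$. Taking $y=w^*$ gives $\varphi(w')\le\varphi(w^*)+\sigma$, which proves the first and third claims. Finally $\varphi(y)-\varphi(w')\le7R^2$, so $\Gamma(w')\le8\gamma R^2=1/16$.
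\end{proof}

It remains to find a point of $\mathcal K$ that is centred at the next level. The analysis uses the volume of the Macbeath region \cite{macbeath} as a potential, in the spirit of rounding algorithms for convex bodies \cite{khachiyan}.

\begin{algorithm}[ht]
\caption{One stage of LM-CR}\label{alg:stage}
\begin{algorithmic}[1]
\State \textbf{Input:} a centred pair. Form $W$ by \eqref{eq:W} and normalize as above.
\State Set $\alpha=1/(32R^2)$, $\theta=1/(2N^2)$ and $D_0=8\rho d/\theta$.
\State Obtain $w'$ from Lemma~\ref{lem:inner} with $g=0$, $\sigma=1$, and put $c_1=(1-\alpha)w'$.
\For{$j=1,\dots,N^2$}
\State Compute the metric $Q_j$ of Theorem~\ref{thm:metric} for $(c_j,\frac12)$, erasing $Q_{j-1}$.
\State For each $g$ among the rows of $Q_j^{1/2}$ and their negatives, in turn, find $w'\in\mathcal K$ with $\ip g{w'-w^*}\ge-1$.
\State If some such $w'$ has $\ip g{w'-c_j}>D_0$, put $c_{j+1}=c_j+\theta(w'-c_j)$. Otherwise \textbf{return} $c_j$.
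\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:stage}
If $(c,t)$ is centred, then with probability at least $1-3N^{-4}$ Algorithm~\ref{alg:stage} returns in polynomial time a point $c'$ such that $(c',t/2)$ is centred.
\end{proposition}

\begin{proof}
Suppose that all uses of Theorem~\ref{thm:metric} and Lemma~\ref{lem:W} succeed. For $|y|\le1$, monotonicity gives $\Gamma(y)\le4R^2$. By convexity, $\mathcal K$ contains the ball of radius $\alpha$ about $c_1$. All the $c_j$ lie in $\mathcal K$. Define the symmetric convex sets
\[
\mathcal M_j=\{u:\ c_j+u\in\mathcal K,\ c_j-u\in\mathcal K\}.
\]
For $u\in\mathcal M_j$, evaluating the gap at $y=c_j\pm u/2$ gives
\[
\ip{F(c_j+u/2)-F(c_j-u/2)}{u/2}\le\Gamma(c_j+u)+\Gamma(c_j-u)\le\tfrac12 .
\]
By \eqref{eq:unit}, $s_{c_j,1/2}(u)\le2$, and therefore
\begin{equation}\label{eq:slab}
|u|_{Q_j}\le2\rho\qquad(u\in\mathcal M_j).
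\end{equation}
By convexity, $\mathcal M_{j+1}$ contains $(1-\theta)\mathcal M_j$ and the two points $\pm\theta(w'-c_j)$. In particular, every $\mathcal M_j$ with $j\le N^2$ contains the ball of radius $\alpha/2$. By \eqref{eq:slab}, the vectors $g$ have norm at most $4\rho/\alpha$. Line 6 can thus be carried out by Lemma~\ref{lem:inner}, with $\sigma=\alpha/(4\rho)$ and direction $\sigma g$.

Suppose that line 7 moves the centre. Let $v$ be the $(d-1)$-dimensional volume of $(1-\theta)\mathcal M_j\cap g^\perp$. Among parallel sections of a symmetric convex body the central one is largest, so \eqref{eq:slab} gives $(1-\theta)^d\vol\mathcal M_j\le4\rho v/|g|$. The set $\mathcal M_{j+1}$ contains the double cone over this section with apexes $\pm\theta(w'-c_j)$. Hence
\[
\vol\mathcal M_{j+1}\ge\frac{2\theta D_0v}{d|g|}\ge\frac{\theta D_0}{2\rho d}(1-\theta)^d\vol\mathcal M_j\ge2\vol\mathcal M_j .
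\]
Each $\mathcal M_j$ lies in the ball of radius $3R$. There are therefore at most $d\log_2(3R/\alpha)=O(d\log N)<N^2$ moves, and some $c'=c_j$ is returned.

At that point $\ip g{w^*-c'}\le D_0+1$ for all $2d$ vectors $g$, so
\[
s_{c',1/2}(w^*-c')\le|w^*-c'|_{Q_j}\le\sqrt d\,(D_0+1)\le D .
\]
Put $y=c'+(w^*-c')/D$. Then $|y|\le3R$, and \eqref{eq:unit} gives
\[
\ip{F(c')}{c'-y}=\ip{F(y)}{c'-y}+\ip{F(y)-F(c')}{y-c'}\le\tfrac14+1 .
\]
Multiplying by $D$ gives the second condition in \eqref{eq:centred} at level $1/2$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for every $\delta\in(0,1]$ the following holds with some constant $C_\delta$. Let $F$ satisfy Assumption~\ref{ass} and be given by the repeatable oracle of Section~\ref{sec:pre}, and let $N=db$. With probability at least $1-1/N$, LM-CR returns $\hat w$ with
\[
|\hat w-w^*|\le2^{-b}.
\]
It uses at most $C_\delta N^C$ gradient evaluations and bit operations. It stores at most
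\[
\ell=C_\delta\,d^{\delta}(\log_2N)^{C_\delta}
\]
vectors, and its total memory is $O(\ell\,db)$ bits.
\end{theorem}

\begin{proof}
By Assumption~\ref{ass} and \eqref{eq:unit}, the pair $(0,2^{3b})$ is centred. LM-CR starts from this pair and repeats Algorithm~\ref{alg:stage} until $t\le2^{-3b}/(3D)$, which takes $O(b)$ stages. Strong monotonicity and \eqref{eq:centred} then give $2^{-b}|c-w^*|^2\le3Dt\le2^{-3b}$. The failure probability is $O(bN^{-4})\le1/N$. We abort any run that exceeds its time or space allowance.

At most three histories are present at once: one defines $W$, and two are used in Theorem~\ref{thm:metric}. The latter construction starts from the Euclidean metric in the original coordinates and does not use $W$. Hence the nesting depth of Lemma~\ref{lem:la} is an absolute constant, and the stated bounds follow.

It remains to justify $O(b)$-bit arithmetic. By \eqref{eq:centred}, \eqref{eq:round} and Lemma~\ref{lem:gauge}, all metrics dominate $2^{-O(b)}I$. Outside Gaussian tail events of negligible probability, all vectors and matrices have norm $2^{O(b)}$. These bounds are uniform over the run.

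A stored record \emph{defines} each $\widehat M_i$ as the output of its deterministic routine, symmetrized and increased by a negligible multiple of $I$ so as to be positive definite. Each trial of \textsc{Encode} is analysed relative to the metric and pieces actually stored. We shrink the pieces by a negligible relative amount, so that their sum is dominated by $T^{-1}$. Their energy is tested anew at each merge, so rounding errors are not inherited from one trial to the next.

Within a trial, couple the rounded samples and seed with exact ones. We may exclude, with negligible probability, that a uniform variable is too close to $0$ or $1$, that Gram--Schmidt is nearly singular, or that a segment $p+[0,1]v$ passes too close to the origin. Otherwise $Y$ is locally a $2^{O(b)}$-Lipschitz function of $X$ and the seed, by Lemma~\ref{lem:gauge} and $\psi'\ge1$. The expectations in Section~\ref{sec:lm} thus change negligibly, and the slack in their constants absorbs the change.

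Finally, rounding adds a negligible term to each of the polynomially many inequalities \eqref{eq:regret}. Rounding a centre changes the inclusions between the sets $\mathcal M_j$ by a negligible dilation, because each of them contains a ball of radius $\alpha/2$. Neither change affects the bounds.
\end{proof}

Since all constants enter through their logarithms, exponentially weak regularization and exponentially stiff penalties cost only a constant factor in $b$. This removes strong monotonicity for games with polyhedral strategy sets.

\begin{corollary}
Let $d\ge2$ and $b\ge\max\{2,\log_2d\}$. Let $F\in C^1(\R^d,\R^d)$ be monotone, with $|F(0)|$, $\|DF\|$ and the Lipschitz constant of $DF$ at most $2^b$. Let $\mathcal Z=\{w:\ip{a_i}w\le\beta_i,\ i\le m\}$, with $|a_i|=1$ and $m\le2^b$, be given as read-only input. Suppose that $\mathcal Z$ lies between the balls of radii $2^{-b}$ and $2^b$ about the origin. With the oracle, probability and memory of Theorem~\ref{thm:main}, and at most $m\,C_\delta N^{O(1)}$ operations, one can find $\hat w\in\mathcal Z$ such that
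\[
\max_{y\in\mathcal Z}\ip{F(\hat w)}{\hat w-y}\le2^{-b}.
\]
If $\mathcal Z$ is the product of the strategy sets, no player can gain more than $2^{-b}$ by deviating from $\hat w$.
\end{corollary}

\begin{proof}
Let $\chi(r)=3r^2-2r^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. With $\sigma=2^{-8b}$, the map
\[
w\mapsto F(w)+\sigma w+2^{4b}\sum_i\chi\Bigl(1+\frac{\ip{a_i}w-\beta_i}{\sigma}\Bigr)a_i
\]
is strongly monotone. Let $\tilde w$ be its zero, and put $r=\max_i\ip{a_i}{\tilde w}/\beta_i$. Every nonzero term of the sum has $\ip{a_i}{\tilde w}\ge\beta_i-\sigma>0$. If $r>1$, then $|\tilde w|\le r2^b$, and pairing the equation with $\tilde w$ gives $0\ge-r2^{2b}+r2^{3b}$, which is false. So $\tilde w\in\mathcal Z$, and the map satisfies Assumption~\ref{ass} with $O(b)$ in place of $b$.

For $y\in\mathcal Z$, the point $y'=(1-\sigma2^b)y$ satisfies $\ip{a_i}{y'}\le\beta_i-\sigma$ for all $i$. Pairing the equation with $\tilde w-y'$ gives $\ip{F(\tilde w)}{\tilde w-y'}\le\sigma2^{2b}$. Since $|F|\le2^{2b+1}$ on $\mathcal Z$, we get $\ip{F(\tilde w)}{\tilde w-y}\le2^{2-4b}$. Approximate $\tilde w$ within $2^{-10b}$ by Theorem~\ref{thm:main} and multiply the result by $1-\sigma$. This point lies in $\mathcal Z$ and within $2^{1-7b}$ of $\tilde w$, so its gap is at most $2^{2-4b}+2^{3-5b}\le2^{-b}$. The last assertion holds because monotonicity makes each loss convex in its own block.
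\end{proof}

\section{Conclusions}\label{sec:concl}

For strongly monotone games with Lipschitz game gradient and Jacobian, a randomized method with $d^\delta\,\mathrm{polylog}(db)$ stored vectors converges globally in time polynomial in the dimension and the bit length. The proof has three parts: (i) spherical averages of the symmetric component are stable and can be measured again from a few vectors; (ii) many such averages can be merged into one short record; (iii) the antisymmetric component at a single random point completes the preconditioner. A short history can thus support the kind of guarantee associated with dense matrices, provided that gradients can be evaluated accurately and repeatedly.

Several questions remain. We do not know whether the factor $d^\delta$ can be replaced by a power of $\log d$, or whether randomness is necessary. Repeatability excludes independent mini-batch noise. Finally, a practical method would require a much smaller exponent in the running time.

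\end{document}
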